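# More Harmed, or Just More Vocal? Identifying Relative Risk from the Order of Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a subgroup files more than its share of reports about a system, is it harmed more often, or only quicker to speak up? Existing sequential tests for reporting databases handle this by assuming a bound on differences in reporting rates. We show that, in a finite population, the order in which reports arrive can replace this bound. In our model, $n$ individuals are divided into $K$ cells. Reluctance to report follows an unknown distribution, which differs across cells by unknown and unbounded scale factors. We give an anytime-valid test for true relative risk, based on the fact that the cells' reporting curves commute when rescaled by the true amounts of harm. Under an explicit nondegeneracy condition, its stopping time is optimal instance by instance, up to $\ln\ln n$ factors. Flagging a harmed group takes about $n^{4/5}$ reports with four or more cells and $n^{5/6}$ with three. With two cells, no valid test succeeds with $o(n)$ reports. Groups containing both the slowest and the fastest cell can be cheaper to flag, and we determine their rates as well.

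## 1 Introduction

A reporting database hears only from those who choose to report. If the people who are harmed most are also the most hesitant, can the database ever find them?

Dai, Gradu, Raji and Recht (2025) propose auditing a system by sequentially testing whether any group is overrepresented among reports. Overrepresentation by a factor $\beta$ implies a relative risk of at least $\beta/b$, provided the group's report-to-incidence ratio is at most $b$ times the average. The auditor must supply $b$. In their i.i.d. model this is unavoidable, because the data depend only on the product of incidence and reporting rate. A harmed group that is underrepresented among reports is therefore out of reach.

In a finite population, however, a group that reports readily also runs out of willing reporters sooner, so its share of new reports drifts downward. We ask whether this drift suffices to certify true relative risk, and how many reports that takes. The difficulty is that drift also depends on variation among individuals and on changes in public attention. We treat both as unknown.

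In Section 3, we identify an exact relation among reporting curves from which these unknowns cancel. In Section 4, we turn it into a sequential test with finite-sample validity. In Section 5, we prove matching lower bounds. For a harmed group that omits the slowest or the fastest cell, the results are as follows.

| Number of cells | Reports needed, up to $\ln\ln n$ factors |
|---|---|
| $K=2$ | $\Omega(n)$ |
| $K=3$ | $\Theta(n^{5/6})$ |
| $K\ge4$ | $\Theta(n^{4/5})$ |

With three or more cells, a vanishing fraction of the population can thus establish that a group is disproportionately harmed, even if it is underrepresented among reports. Recording intersections of features helps, because additional cells calibrate one another's reporting behavior.

### 1.1 Related work & application context

**Auditing via individual reports.** We take the auditing problem, the known reference population, and the validity criterion from Dai, Gradu, Raji and Recht (2025). Dai, Raji, Recht and Chen (2025) discuss the broader setting. Other methods separate incidence from reporting using additional data. Liu, Bhandaram and Garg (2024) use duplicate reports of one incident. Shanmugam and Pierson (2021) use covariates whose relationship to the outcome is shared across groups. We use neither.

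**Removal and successive sampling.** Inferring a population's size from its depletion is classical (Moran, 1951; Bickel, Nair and Wang, 1992). The closest work of this kind is Lin and Yip (1999), who allow covariate-dependent rates in parametric models. With unrestricted heterogeneity, population size is not identifiable (Link, 2003). We seek only ratios of sizes, leave the heterogeneity and the clock unspecified, and observe a vanishing fraction of the population.

**Transformation models.** Our reporting times follow a generalized accelerated failure time model (Ridder, 1990). Here the numbers at risk are unknown, as with right-truncated data (Kalbfleisch and Lawless, 1991), and their ratios are the target. The idea that three curves can be made parallel only if associated maps commute goes back at least to Levine (1970). D'Haultfœuille and Février (2015) also use compositions of such maps for identification. Our contributions are the use of commutation to recover unknown group sizes, the resulting test, and the optimal rates. We are not aware of earlier versions of these results.

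## 2 Model, Notation, and Preliminaries

**Subgroups and reference population.** There are $n$ i.i.d. individuals. Each has a cell $X\in[K]$, such as a combination of age and sex, and a harm indicator $Y$. A group $G$ is a nonempty proper subset of $[K]$, and groups may overlap. The size $n$ and the base preponderances $\mu_j^0=\Pr[X=j]$ are known. The quantities $h_j=\Pr[X=j,Y=1]\in(0,\mu_j^0]$ are unknown. Write $\mu_G^0=\sum_{j\in G}\mu_j^0$ and
$$\pi_G=\frac{\sum_{j\in G}h_j}{\sum_jh_j},\qquad \mathrm{RR}_G=\frac{\Pr[Y=1\mid X\in G]}{\Pr[Y=1]}=\frac{\pi_G}{\mu_G^0}.$$

**Probabilistic model of reporting.** Each individual has a *reluctance* $\xi\in(0,\infty]$, independent of $(X,Y)$, with continuous distribution function $F$. We allow $F(\infty)<1$. Each cell has a *speed* $w_j>0$. A harmed individual reports once, when cumulative public attention reaches $\tau=\xi/w_X$. Unharmed individuals do not report; Appendix B relaxes this. The probability of being in cell $j$ and having reported by attention level $s$ is
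$$A_j(s)=h_jF(w_js).$$

We call $(h,w,F)$ an *instance*. Attention is unobserved, so the database sees only the reporters' cells $X_1,X_2,\dots$ in order of arrival. The report-to-incidence ratio of cell $j$ at level $s$ is $F(w_js)$, and no bound is placed on how much this varies across cells.

**Hypotheses.** Fix $\beta\ge1$ and $\alpha\le1/10$. For each group we test
$$\mathcal H_0^G:\ \mathrm{RR}_G\le\beta,$$
and we write $\Delta_G=\pi_G-\beta\mu_G^0$ for its gap. After report $t$, a test may flag groups based on $X_1,\dots,X_t$ and independent randomness. It is *$\alpha$-valid* if, on every instance, the probability of ever flagging a group whose null holds is at most $\alpha$. Let $T_G$ be the number of reports at which $G$ is first flagged, or $\infty$ if it never is.

Validity needs no further assumptions. Our stopping-time bounds concern the following instances.

**Definition 2.1 (Regular instance).** An instance is *regular* if its speeds are distinct, $F$ is $C^4$ on some interval $[0,s_0]$, and
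$$\frac1{F(s)}=\frac1s+f_0+f_1s+O(s^2)\qquad\text{with } f_0f_1\ne0.$$

The leading coefficient is a normalization, since $F'(0)>0$ can be absorbed into $w$. For example, $F(s)=1-e^{-s}$ has $f_0=1/2$ and $f_1=1/12$. We call the slowest and fastest cells *extreme*.

Throughout, the instance, $\alpha$ and $\beta$ are fixed as $n$ grows. Unless stated otherwise, constants $c,C>0$ and those in $O(\cdot)$ depend only on the instance and $\mu^0$.

## 3 Identifying Harm by Modeling Depletion

### 3.1 Reporting curves commute

Suppose for this subsection that $F$ is strictly increasing. Plotting the count of cell $j$ against the count of cell $i$ estimates the *reporting curve* $\phi_{ij}=A_j\circ A_i^{-1}$. This requires only the order of reports.

**Proposition 3.1.** *Let $\psi_{ij}=(h_i/h_j)\phi_{ij}$. Then $\psi_{ij}\circ\psi_{ik}=\psi_{ik}\circ\psi_{ij}$ for all $i,j,k$.*

*Proof.* We have $\psi_{ij}(A_i(s))=h_iF(w_js)=A_i(sw_j/w_i)$. Both compositions therefore send $A_i(s)$ to $A_i(sw_jw_k/w_i^2)$. ∎

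Once the curves are known, the only unknowns in this identity are ratios of the $h_j$, which determine every relative risk. The identity is vacuous unless $i,j,k$ are distinct.

### 3.2 What early reports reveal

Let $r_j=h_jw_j$. On a regular instance,
$$\frac{r_j}{A_j(s)}=\frac1s+f_0w_j+f_1w_j^2s+O(s^2).\tag{1}$$
This expansion gives an informal guide to our results.

The first term says that the earliest reports are nearly i.i.d., with preponderances proportional to $r_j$. This is the model of Dai et al. An auditor who believed the speeds to be $\ell\in(0,\infty)^K$ would assign $G$ the share of harm
$$\pi_G(\ell)=\frac{\sum_{j\in G}r_j/\ell_j}{\sum_jr_j/\ell_j}.$$
The truth is $\pi_G(w)$, while raw preponderance is $\pi_G(\mathbf 1)$.

Because the clock and $F$ are unknown, the second term reveals $w$ only up to an affine map. The evidence available at that stage is measured by
$$\Gamma_G=\inf_{\ell\in\mathcal L}\pi_G(\ell)-\beta\mu_G^0,\qquad \mathcal L=\{\ell\in(0,\infty)^K:\ell=a\mathbf 1+a'w\text{ for some }a,a'\in\mathbb R\}.$$
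If $G$ omits an extreme cell, then $\Gamma_G=-\beta\mu_G^0<0$, as we see by sending that cell's coordinate of $\ell$ to zero.

The third term reveals $(w_j^2)$ up to an affine map. With three distinct speeds, this fixes $w$ up to scale. After $t$ reports the term has relative size $(t/n)^2$, against noise $t^{-1/2}$, which suggests $t\approx n^{4/5}$.

This reasoning assumes that competing explanations are smooth. A valid test must exclude all of them, and for $K=3$ that changes the exponent.

## 4 Identifying Subgroups with High Relative Risk

Our test maintains a set of candidates for $h$ and discards those whose rescaled curves demonstrably fail to commute. Longer proofs are in Appendix A.

**Bounding the curves.** Let $N_j(t)$ count the reports from cell $j$ among the first $t$. Set
$$L=\ln\frac{2K\log_2(2n)}{\alpha},\qquad \nu=\sqrt{L/n},$$
$$\underline a_j(t)=\Big(\sqrt{N_j(t)/n}-\sqrt6\,\nu\Big)_+^2,\qquad \overline a_j(t)=\Big(\sqrt{N_j(t)/n}+\sqrt6\,\nu\Big)^2.$$
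At time $t$, define two nondecreasing step functions on $[0,\infty]$, the *envelopes*:
$$\underline\phi_{ij}(a)=\max\{\underline a_j(t'):t'\le t,\ \overline a_i(t')<a\},$$
$$\overline\phi_{ij}(a)=\min\{\overline a_j(t'):t'\le t,\ \underline a_i(t')>a\}.$$
Here $\max\emptyset=0$ and $\min\emptyset=\infty$.

**Checking a candidate.** For $g\in(0,1]^K$, let $\underline\psi_{ij}=(g_i/g_j)\underline\phi_{ij}$ and $\overline\psi_{ij}=(g_i/g_j)\overline\phi_{ij}$. The set $\mathcal C_t$ consists of those $g$ with $\underline a_j(t)\le g_j\le\mu_j^0$ for all $j$, and
$$\underline\psi_{ij}^{\,m}\circ\underline\psi_{ik}^{\,m}(a)\ \le\ \overline\psi_{ik}^{\,m}\circ\overline\psi_{ij}^{\,m}(a)\tag{2}$$
for all distinct $i,j,k$, all $1\le m\le n$, and all $a\ge0$. Powers denote iteration.

> **Algorithm 1: Commutation test**
>
> For $t=1,2,\dots$:
> 1. Receive $X_t$, and update the envelopes and $\mathcal C_t$.
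> 2. Flag each $G$ such that $\sum_{j\in G}g_j>\beta\mu_G^0\sum_jg_j$ for every $g\in\mathcal C_t$.

**Theoretical guarantees.** Let $t(s)$ be the number of reports with $\tau\le s$, and let $\mathcal E$ be the event that
$$\underline a_j(t(s))\le A_j(s)\le\overline a_j(t(s))\qquad\text{for all }j\text{ and all }s\ge0.$$
Lemma A.1 shows that $\Pr[\mathcal E]\ge1-\alpha$.

**Theorem 4.1 (Validity).** *For every $n$ and every instance, with probability at least $1-\alpha$, we have $h\in\mathcal C_t$ for all $t$. Hence Algorithm 1 is $\alpha$-valid, simultaneously over all groups and all $\beta$.*

*Proof.* Work on $\mathcal E$. Almost surely there are no ties, so each report index equals $t(s')$ for some $s'$. In particular, $\underline a_j(t)\le h_j$.

If $\underline a_i(t(s'))>A_i(s)$, then $s'>s$, so $\overline a_j(t(s'))\ge A_j(s)$. Together with the symmetric argument, this gives
$$\underline\phi_{ij}(A_i(s))\le A_j(s)\le\overline\phi_{ij}(A_i(s)).\tag{3}$$

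Take $g=h$. If $a=A_i(s)$, then (3) and monotonicity place $A_i\big(s(w_jw_k/w_i^2)^m\big)$ between the two sides of (2). If $a$ is not a value of $A_i$, then $a\ge\sup A_i$ and the right side of (2) is infinite. ∎

**Theorem 4.2 (Power).** *Consider a regular instance with $K\ge3$ and a group with $\Delta_G>0$. For all sufficiently large $n$, with probability at least $1-\alpha$, Algorithm 1 satisfies the following.*

*(a) If $K\ge4$, or if $K=3$ and $G$ contains both extreme cells, then*
$$T_G\le Cn^{4/5}(L/\Delta_G^2)^{1/5}.$$

*(b) If $K=3$, then $T_G\le Cn^{5/6}L^{1/6}$.*

*(c) If $\Gamma_G>0$, then $T_G\le Cn^{3/4}(L/\Gamma_G^2)^{1/4}$.*

The bound in (a) is a weighted geometric mean of the population size and the usual stopping time $L/\Delta_G^2$ for testing a proportion.

For example, take four equally large cells with $h\propto(3,1,1,1)$, $w=(1,4,5,6)$ and $F(s)=1-e^{-s}$. Cell 1 has relative risk $2$ but files only $1/6$ of early reports. Cell 4 has relative risk $2/3$ but files $1/3$ of them, so preponderance points to the wrong cell. For any $1\le\beta<2$, with probability at least $1-\alpha$, Algorithm 1 flags cell 1 within $\widetilde O(n^{4/5})$ reports and never flags cell 4.

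## 5 Limits on Any Valid Test

**Theorem 5.1 (Optimality).** *Consider a regular instance and a group with $\Delta_G>0$. Let $L_0=\ln(1/\alpha)$. For all sufficiently large $n$, every $\alpha$-valid test has $\Pr[T_G\le t]\le1/2$ in each of the following cases.*

*(a) $\Gamma_G<0$ and $t=c\,n^{4/5}L_0^{1/5}$, where $c$ may also depend on $\beta$.*

*(b) $K=3$, $G$ omits an extreme cell, and $t=c\,n^{5/6}L_0^{1/6}$.*

*(c) $t=c\,n^{3/4}L_0^{1/4}$.*

*(d) $h_j<\mu_j^0$ for all $j$, $\operatorname{Cov}(\mathbf 1[X\in G],\,1/w_X\mid Y=1)\ne0$, $\Delta_G\le c$, and $t=c\,n^{4/5}(L_0/\Delta_G^2)^{1/5}$. This case holds even for tests that know $F$.*

For $K\ge3$, Theorems 4.2 and 5.1 determine the optimal exponent of every harmed group, apart from the boundary case $\Gamma_G=0$. It is $3/4$ when $\Gamma_G>0$, it is $5/6$ in case (b), and it is $4/5$ otherwise. Under the conditions of (d) and with $K\ge4$, the dependence on the gap is also optimal, and knowing $F$ would not improve the rate.

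The three-cell exponent comes from a competing explanation in which one extreme cell bears almost all the harm and is nearly silent. That cell's reports depend on a part of $F$ that the other cells pass through in their first $O(t^2/n)$ reports, leaving few observations to check it. A fourth cell lets the remaining three refute this explanation by themselves.

Finally, neither the third cell nor nondegeneracy can simply be dropped.

**Theorem 5.2 (Linear barriers).** *Suppose that either*

*(a) the instance is regular and $K=2$, or*

*(b) $F(s)=s/(1+s)$, the speeds are distinct, and $\Gamma_G<0$.*

*Then every $\alpha$-valid test has $\Pr[T_G\le cn]\le\alpha+e^{-cn}$, where $c$ may also depend on $\beta$.*

Case (b) has $f_1=0$. It arises when each individual reports at a constant hazard rate and those rates are exponentially distributed within each cell.

## 6 Discussion

The order of reports carries information about true harm that their totals do not. Extracting it does require an assumption. We replace a bound on differences in reporting with the requirement that reluctance has the same shape in every cell. Some such restriction is necessary: with a separate $F_j$ for each cell, one could add harmed individuals who never report without changing the data.

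Our power results are asymptotic, and we have not evaluated the test on real data. Their constants deteriorate when speeds are close or $f_0f_1$ is small, and may be large. Sharper tests, the dependence on $K$, and populations that grow during an audit remain open.

## References

- P. Bickel, V. Nair and P. Wang (1992). Nonparametric inference under biased sampling from a finite population. *Annals of Statistics* 20.
- J. Dai, P. Gradu, I. D. Raji and B. Recht (2025). From individual experience to collective evidence: A reporting-based framework for identifying systemic harms. arXiv:2502.08166.
- J. Dai, I. D. Raji, B. Recht and I. Y. Chen (2025). Aggregated individual reporting for post-deployment evaluation. arXiv:2506.18133.
- X. D'Haultfœuille and P. Février (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.
- J. Kalbfleisch and J. Lawless (1991). Regression models for right truncated data with applications to AIDS incubation times and reporting lags. *Statistica Sinica* 1.
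- M. Kuczma (1968). *Functional Equations in a Single Variable*. PWN.
- M. Levine (1970). Transformations that render curves parallel. *Journal of Mathematical Psychology* 7.
- D. Y. Lin and P. Yip (1999). Parametric regression models for continuous time removal and recapture studies. *JRSS B* 61.
- W. Link (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. *Biometrics* 59.
- Z. Liu, U. Bhandaram and N. Garg (2024). Quantifying spatial under-reporting disparities in resident crowdsourcing. *Nature Computational Science* 4.
- P. Moran (1951). A mathematical theory of animal trapping. *Biometrika* 38.
- G. Ridder (1990). The non-parametric identification of generalized accelerated failure-time models. *Review of Economic Studies* 57.
- D. Shanmugam and E. Pierson (2021). Quantifying inequality in underreported medical conditions. arXiv:2110.04133.

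## A Omitted Proofs

### A.1 The confidence band

**Lemma A.1.** $\Pr[\mathcal E]\ge1-\alpha$.

*Proof.* Let $U_1,\dots,U_n$ be independent uniforms on $[0,1]$, and let $Z(x)=\#\{v:U_v\le x/n\}$. For each $j$, the process $s\mapsto N_j(t(s))$ has the law of $s\mapsto Z(nA_j(s))$.

The ratio $Z(x)/x$ is a martingale as $x$ decreases from $n$. Applying Doob's inequality to its exponentials, with the multiplicative Chernoff bounds, gives for $3L\le x_0\le n$
$$\Pr\Big[\sup_{x_0\le x\le n}|Z(x)/x-1|>\sqrt{3L/x_0}\Big]\le2e^{-L}.$$
Apply this at the at most $\log_2(2n)$ points $x_0=3L\cdot2^v\le n$ with $v=0,1,\dots$. Outside the failure events, $|Z(x)-x|\le\sqrt{6Lx}$ for $x\ge3L$, and $Z(x)\le6L$ for $x<3L$. In both cases $|\sqrt{Z(x)}-\sqrt x|\le\sqrt{6L}$. A union bound over cells gives total failure probability at most $2K\log_2(2n)e^{-L}=\alpha$. ∎

### A.2 Omitted proofs for power

Work on $\mathcal E$. Let $u=u_n\to0$ satisfy $\nu\le u^2$, take $n$ large, and examine the test at time $t=t(u)$. Since $A_j(u)\asymp u$, we have $t\le Cnu$ and $\underline a_j(t)\ge cu$.

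Fix any $g\in\mathcal C_t$; all estimates below are uniform in $g$. Define its implied speeds $\ell_j\propto r_j/g_j$, normalized so that $\max_j\ell_j=1$, and let $i$ attain this maximum. Because $cu\le g_j\le1$,
$$cu\le\ell_j\le\ell_i=1.\tag{4}$$
The share of harm that $g$ assigns to $G$ is $\pi_G(\ell)$. Put
$$D_j=w_j-w_i,\qquad p_j=f_0D_j,\qquad q_j=f_1(w_j^2-w_i^2).$$
For distinct $j,k\ne i$, we use three error scales:
$$\zeta=u^2+\frac{\nu}{u^2},\qquad \varepsilon=u+\frac{\nu}{u^{5/2}},\qquad e_{jk}=u+\frac{\nu}{u^{5/2}\sqrt{\min(\ell_j,\ell_k)}}.$$
They satisfy $\zeta\le\varepsilon\le e_{jk}$, and (4) gives $ue_{jk}\le C\zeta$.

**Lemma A.2.** *Let $S_j(z)=r_i/\psi_{ij}(r_i/z)$, where $\psi_{ij}$ is either $\underline\psi_{ij}$ or $\overline\psi_{ij}$. For $3/u\le z\le C/u^2$,*
$$S_j(z)=\ell_j^{-1}\Big(z+p_j+q_j/z+O(z^{-2}+\nu z^{3/2})\Big).\tag{5}$$

*Proof.* Write $z=r_i/A_i(s)$. Then $s=1/z+O(z^{-2})$, so $cu^2\le s\le u/2$.

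For each $s'\le u$ and each cell $v$, the square roots of $\underline a_v(t(s'))$ and $\overline a_v(t(s'))$ are within $2\sqrt6\,\nu$ of $\sqrt{A_v(s')}$. Also $A_v'\asymp1$ on $[0,u]$. For a large enough constant $C'$, the points $s^\pm=s\pm C'\nu\sqrt s\in[0,u]$ therefore satisfy
$$\overline a_i(t(s^-))<A_i(s)<\underline a_i(t(s^+)).$$
Using these indices in the definitions of the envelopes, together with (3), shows that both envelopes at $A_i(s)$ equal $A_j(s)(1+O(\nu/\sqrt s))$. Hence
$$S_j(z)=\ell_j^{-1}\frac{r_j}{A_j(s)}\big(1+O(\nu\sqrt z)\big).$$
Finally, (1) gives $r_j/A_j(s)=z+p_j+q_j/z+O(z^{-2})$. ∎

We will expand $S_j^m\circ S_k^m$ and $S_k^m\circ S_j^m$ using only (5), so each expansion holds for both envelopes. Inequality (2), and its version with $j,k$ exchanged, then force the two expansions to agree up to their error terms.

**Lemma A.3 (One step).** *For distinct $j,k\ne i$,*
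$$P:=p_k(1-\ell_j)-p_j(1-\ell_k)=O(ue_{jk}),$$
$$Q:=q_k(1-\ell_j^2)-q_j(1-\ell_k^2)=O(e_{jk}).$$

*Proof.* Let $z\in[4/u,8/u]$. By (4) and (5), $S_k(z)=\ell_k^{-1}(z+O(1))$ lies in $[3/u,C/u^2]$. Applying (5) twice,
$$\ell_j\ell_k\,S_j(S_k(z))=z+p_k+\ell_kp_j+\frac{q_k+\ell_k^2q_j}{z}+O\big(u^2+\nu u^{-3/2}\ell_k^{-1/2}\big).$$
Exchanging $j$ and $k$ and subtracting gives $P+Q/z=O(ue_{jk})$. Evaluating at $z=4/u$ and $z=8/u$ proves both bounds. ∎

The equations $P=Q=0$ have the spurious solution $\ell_j=\ell_k=1$, which takes preponderance at face value. We exclude it using longer compositions.

**Lemma A.4 (Many steps).** *There is a constant $\delta>0$ such that, if $\varepsilon\le\delta^2$, then $\min(\ell_j,\ell_k)<1/(1+\delta)$ for all distinct $j,k\ne i$.*

*Proof.* Write $\kappa_j=1/\ell_j=1+d_j$, $\hat p_j=\kappa_jp_j$ and $\hat q_j=\kappa_jq_j$, and likewise for $k$. Suppose the conclusion fails. Then $\eta:=\max(d_j,d_k,u)\le\delta$. Take $m=\lfloor\delta/\eta\rfloor$, so that
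$$\delta/(2\eta)\le m\le1/u\le n.$$
Constants in this proof do not depend on $\delta$, which we take small.

Use the coordinate $y=uz$. Let $V_j(y)=d_jy+u\hat p_j$ and $M_j(y)=y+V_j(y)$. On $[3,9]$, (5) becomes
$$S_j(y)=M_j(y)+u^2\hat q_j/y+O(u^2\varepsilon).$$
Each step moves $y$ by $O(\eta)$. Thus, starting from $y\in[5,7]$, all points below stay within $O(\delta)$ of $y$.

The affine iterates are
$$M_j^m(y)=y+m_jV_j(y),\qquad m_j=\sum_{v=0}^{m-1}\kappa_j^v=m(1+O(\delta)).$$
For $v\le m$, we have $S_j^v(y)-M_j^v(y)=O(mu^2)=O(\varepsilon)$. Unrolling the recursion therefore gives
$$S_j^m(y)=M_j^m(y)+mu^2\hat q_jR_j(y)+O(mu^2\varepsilon),\qquad R_j(y)=\frac1m\sum_{v=0}^{m-1}\frac{\kappa_j^{m-1-v}}{M_j^v(y)}.$$
Here $R_j(y)=1/y+O(\delta)$ and $R_j'(y)=-1/y^2+O(\delta)$. Composing,
$$S_j^m(S_k^m(y))=M_j^m(M_k^m(y))+mu^2\big[(1+m_jd_j)\hat q_kR_k(y)+\hat q_jR_j(M_k^m(y))\big]+O(mu^2\varepsilon).$$

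Now exchange $j$ and $k$ and subtract, writing $a\wedge b=a_jb_k-a_kb_j$. The affine terms leave exactly $m_jm_ku\,(d\wedge\hat p)$. Since
$$R_j(M_k^m(y))-R_j(y)=-mV_k(y)/y^2+O(m\delta\eta),$$
the square brackets leave
$$m\Big[\frac{d\wedge\hat q}{y}+\frac{V(y)\wedge\hat q}{y^2}+O(\delta\eta)\Big]=m\Big[\frac{2\,d\wedge\hat q}{y}+\frac{u\,\hat p\wedge\hat q}{y^2}+O(\delta\eta)\Big].$$
By (2), the total difference is $O(mu^2\varepsilon)$. Dividing by $m^2u^2$ and using $\varepsilon/m\le2\delta\eta$,
$$\frac{m_jm_k}{m^2}\cdot\frac{d\wedge\hat p}{u}+\frac{2\,d\wedge\hat q}{y}+\frac{u\,\hat p\wedge\hat q}{y^2}=O(\delta\eta).$$
Evaluating at $y=5,6,7$ shows that all three coefficients of this polynomial in $1/y$ are $O(\delta\eta)$.

Regularity gives
$$|\hat p\wedge\hat q|\ge|p\wedge q|=|f_0f_1D_jD_k(D_k-D_j)|>0.$$
The last coefficient therefore yields $u=O(\delta\eta)$. The first two yield $d_j,d_k=O(\delta\eta)$, since $\hat p$ and $\hat q$ are bounded and their determinant is bounded away from zero. Thus $\eta\le C\delta\eta$, which is false for small $\delta$. ∎

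**Lemma A.5 (Recovering the speeds).** *For $j\ne i$, let $\theta_j=(\ell_j-1)/D_j$. There are constants $c_0,c_1>0$ with the following properties.*

*(i) For every $k$, we have $\ell_k=1+\theta_jD_k+O(\zeta)$. If $\zeta\le c_0$, at most one cell has $\ell_k<c_1$, and any such cell is extreme.*

*(ii) If $e_{jk}\le c_0$ for some distinct $j,k\ne i$, then $\pi_G(\ell)=\pi_G+O(\varepsilon)$ for every $G$.*

*Proof.* (i) The expansion is exact for $k\in\{i,j\}$. For other $k$ it is the bound $P=O(\zeta)$, rearranged.

If every $\ell_k\ge1/2$, there is nothing more to show. Otherwise $|\theta_j|\ge c$, so the values $1+\theta_jD_k$ are separated by a constant. The smallest is at least $-C\zeta$ and belongs to an extreme cell. Every other $\ell_k$ is therefore bounded below by a constant.

(ii) Lemma A.4 and (i) give $|\theta_j|\ge c$. Substituting (i) into $Q$ gives
$$Q=2f_1D_jD_k(D_j-D_k)\,\theta_j(1-\theta_jw_i)+O(\zeta).$$
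By Lemma A.3, $\theta_j=1/w_i+O(e_{jk})$. By (i), the whole vector satisfies $\ell=w/w_i+O(e_{jk})$. For small $c_0$ its coordinates are then bounded below, so $e_{jk}=O(\varepsilon)$. The claim follows because $\pi_G(\cdot)$ is smooth and scale invariant. ∎

**Proof of Theorem 4.2.** In each case we choose $u$ so that every $g\in\mathcal C_{t(u)}$ has $\pi_G(\ell)>\beta\mu_G^0$. Then $T_G\le Cnu$. Below, $c_*$ is a sufficiently small constant, and each choice satisfies $u\to0$ and $\nu\le u^2$.

(a) Choose $u$ with $\nu=c_*\Delta_Gu^{5/2}$. Then $\zeta\to0$, and eventually $\varepsilon\le2c_*\Delta_G$. If $K\ge4$, Lemma A.5(i) supplies distinct $j,k\ne i$ with $\ell_j,\ell_k\ge c_1$. Thus $e_{jk}=O(\varepsilon)$, and part (ii) gives $\pi_G(\ell)\ge\pi_G-\Delta_G/2$.

Now let $K=3$, with $G$ consisting of the extreme cells. The middle cell has implied speed at least $c_1$. If an extreme cell has implied speed below $c_2$, the middle cell's share is at most $Cc_2$. For a small constant $c_2$, this gives $\pi_G(\ell)\ge\pi_G$. Otherwise all implied speeds are bounded below, and the preceding argument applies.

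(b) Choose $u$ with $\nu=c_*u^3$. By (4), $e_{jk}\le u+Cc_*\le c_0$. Lemma A.5(ii) applies, and $\varepsilon\to0$.

(c) Choose $u$ with $\nu=c_*\Gamma_Gu^2$, so that eventually $\zeta\le2c_*\Gamma_G$. Adding $C\zeta$ to the affine approximation in Lemma A.5(i) gives $\ell'\in\mathcal L$ with $0\le\ell_k'-\ell_k\le2C\zeta$ for all $k$.

Multiply the numerator and denominator of $\pi_G(\ell)$ by $\prod_k\ell_k$, so that both become polynomials. At most one coordinate is below $c_1$, so the denominator is bounded below at both $\ell$ and $\ell'$. Hence
$$\pi_G(\ell)\ge\pi_G(\ell')-O(\zeta)\ge\beta\mu_G^0+\Gamma_G/2.\qquad∎$$

### A.3 Omitted proofs for lower bounds

A *rival* on $[0,u]$ consists of an instance $(\tilde h,\tilde w,\tilde F)$ satisfying $\mathcal H_0^G$ and a continuous, strictly increasing clock change $\sigma$ with $\sigma(0)=0$. Write
$$B_j(s)=\tilde h_j\tilde F(\tilde w_j\sigma(s)),\qquad I=\sum_j\int_0^u(A_j'-B_j')^2\,ds.$$
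In all our constructions the $B_j$ are Lipschitz.

**Lemma A.6.** *Consider any $\alpha$-valid test.*

*(i) Suppose that $u\to0$, $nu\to\infty$, and there are rivals with $\max_j\|A_j'-B_j'\|_{L^\infty[0,u]}\to0$ and $nI\le cL_0$. Then $\Pr[T_G\le cnu]\le1/2$ for large $n$.*

*(ii) If $B=A$ on $[0,u]$ for a fixed small $u$, then $\Pr[T_G\le cnu]\le\alpha+e^{-cnu}$.*

*Proof.* Under the true instance, record $(X,\tau)$ for each individual who reports by level $u$, and a blank for everyone else. Under the rival, record $(X,\sigma^{-1}(\tau))$ for those who report by level $\sigma(u)$, and a blank otherwise. Apart from the blank, the records have densities $A_j'$ and $B_j'$.

Let $E$ be the event that the test flags $G$ within the recorded reports. It has probability at most $\alpha$ under the rival. In (ii) the two laws coincide, so $\Pr[E]\le\alpha$.

In (i), the densities and the probability of a blank are bounded below. Bounding each individual's KL divergence by the $\chi^2$ divergence, the total KL divergence is at most $CnI\le L_0/10$. Data processing gives $L_0\Pr[E]\le L_0/10+\ln2$, so $\Pr[E]\le0.41$.

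In both cases, a Chernoff bound shows that fewer than $cnu$ reports are recorded with probability at most $e^{-cnu}$. Outside this event, $T_G\le cnu$ implies $E$. ∎

**Building rivals.** Take speeds $\ell$, a clock change $\sigma$, and $x_1=\sigma(u)\max_j\ell_j$. Given a continuous increasing function $H$ on $[0,x_1]$ with $H(0)=0$, set
$$\tilde w=\ell,\qquad\tilde F(x)=\frac{H(\min(x,x_1))}{H(x_1)},\qquad\tilde h_j=\frac{r_jH(x_1)}{\ell_j}.\tag{6}$$
This is an instance provided $\tilde h_j\le\mu_j^0$ for all $j$. It gives $G$ the share $\pi_G(\ell)$, and it has $B_j(s)=(r_j/\ell_j)H(\ell_j\sigma(s))$.

We often define $\sigma$ and $H$ near zero by
$$1/\sigma(s)=1/s+a_0+a_1s,\qquad1/H(x)=1/x+b_0+b_1x.\tag{7}$$
Then
$$r_j/B_j(s)=1/s+(a_0+b_0\ell_j)+(a_1+b_1\ell_j^2)s+O(s^2).\tag{8}$$
Both $A_j$ and $B_j$ are $C^4$ near zero. If $a_0+b_0\ell_j=f_0w_j$, comparing (8) with (1) and applying Taylor's theorem yields
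$$A_j'(s)-B_j'(s)=3r_j(a_1+b_1\ell_j^2-f_1w_j^2)s^2+O(s^3).\tag{9}$$

**Lemma A.7 (A nearly silent cell).** *Let $k\notin G$ and $d\in\{1,2\}$. Fix $\ell_j>0$ for $j\ne k$. Let $H_0$ and $\sigma$ be $C^4$ near zero, each with value $0$ and derivative $1$ there. Suppose that*

- *$(r_j/\ell_j)H_0(\ell_j\sigma(s))-A_j(s)$ has derivative $O(s^3)$ for $j\ne k$;*
- *$J=(A_k\circ\sigma^{-1})/r_k$ satisfies $J'(y)=1+O(y^d)$.*

*Then, for all small $u$, there is a rival with $|A_j'-B_j'|=O(u^d)$ for all $j$ and $I=O(u^{2d+2})$.*

*Proof.* Set $\ell_k=C_0u$ and $x_0=\ell_k\sigma(u)=O(u^2)$, where $C_0$ is a large constant. Define
$$\chi(x)=\ell_kJ(x/\ell_k)-H_0(x)\qquad\text{on }[0,x_0].$$
Let $\chi$ return linearly to zero on $[x_0,2x_0]$ and vanish afterward. Then $|\chi'|=O(u^d+x_0)=O(u^d)$. Thus $H=H_0+\chi$ is increasing on $[0,x_1]$, and we use it in (6).

For small $u$, we have $H(x_1)=H_0(x_1)\le Cu$, with $C$ independent of $C_0$. Choosing $C_0$ large ensures $\tilde h_k\le\mu_k^0$, while $\tilde h_j=O(u)$ for $j\ne k$. Also $\pi_G(\ell)=O(u)$, so the null holds.

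By construction, $B_k=A_k$ on $[0,u]$. For $j\ne k$, adding $\chi$ changes $B_j'$ by $O(u^d)$, and only on an interval of length $O(u^2)$. Therefore $I=O(u^{2d+2}+u^7)=O(u^{2d+2})$. ∎

**Proof of Theorem 5.1.** In each case we bound $I$ by a multiple of a power of $u$. We then choose $u$ to make that bound equal to $cL_0/n$, and apply Lemma A.6(i).

(a) Choose $\ell\in\mathcal L$ with $\pi_G(\ell)<\beta\mu_G^0$. By continuity, we may take $\ell$ nonconstant. There are then $a_0,b_0$ with $a_0+b_0\ell_j=f_0w_j$ for all $j$. Use (6) and (7) with $a_1=b_1=0$. Since $\tilde h_j=O(u)$, this is a rival. By (9), $I=O(u^5)$, with a constant depending on $\ell$.

(b) Let $k\notin G$ be extreme, and set $\ell_j=|w_j-w_k|$ for the other two cells. In (7), take $a_0=f_0w_k$. Take $b_0=f_0$ if $k$ is slowest and $b_0=-f_0$ if it is fastest. Then $a_0+b_0\ell_j=f_0w_j$ for $j\ne k$.

The two values $\ell_j^2$ are distinct, so we can choose $a_1,b_1$ to solve $a_1+b_1\ell_j^2=f_1w_j^2$ for both cells. Let $H_0$ be the resulting function in (7). By (9), the first condition of Lemma A.7 holds. Moreover,
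$$1/J(\sigma(s))=r_k/A_k(s)=1/\sigma(s)+O(s).$$
Hence $J(y)=y+O(y^3)$ and, since $J$ is $C^4$, $J'(y)=1+O(y^2)$. The lemma with $d=2$ gives $I=O(u^6)$.

(c) Take any $k\notin G$. Apply Lemma A.7 with $d=1$, $H_0=F$, $\sigma(s)=s$, and $\ell_j=w_j$ for $j\ne k$. This gives $I=O(u^4)$.

(d) Differentiation gives
$$\frac{d}{dx}\pi_G(w+x\mathbf 1)\Big|_{x=0}=-\operatorname{Cov}(\mathbf 1[X\in G],\,1/w_X\mid Y=1)\ne0.$$
For small $\Delta_G$, some $x$ with $|x|\le C\Delta_G$ therefore has $\pi_G(w+x\mathbf 1)\le\beta\mu_G^0$. Take
$$\tilde F=F,\qquad\tilde w_j=w_j+x,\qquad\tilde h_j=r_j/\tilde w_j,\qquad1/\sigma(s)=1/s-f_0x.$$
This is a rival, because $h_j<\mu_j^0$ and $x$ is small. Expansions (8) and (9) hold with $\ell=\tilde w$ and $(a_0,a_1,b_0,b_1)=(-f_0x,0,f_0,f_1)$. Hence $I=O(\Delta_G^2u^5+u^7)$, which is $O(\Delta_G^2u^5)$ for large $n$. Only validity at an instance with the true $F$ has been used. ∎

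**Proof of Theorem 5.2.** By Lemma A.6(ii), it suffices to find a rival with $B=A$ on a fixed interval.

(a) Say $G=\{1\}$. Near zero, $\phi=A_2\circ A_1^{-1}$ is continuous, strictly increasing, and satisfies $\phi(a)\le Ca$. Choose $0<\lambda\le\mu_1^0$ so small that $\lambda\phi(a)\le a/2$ there. Then choose $u$ so small that $a_*=A_1(u)$ satisfies $a_*\le\mu_1^0$ and $a_*/\lambda\le\mu_2^0$.

We use the standard construction for Schröder's equation (Kuczma, 1968). Let $H$ be linear on $[1/2,1]$, with $H(1/2)=\lambda\phi(a_*)$ and $H(1)=a_*$. Extend it by
$$H(x/2)=\lambda\phi(H(x)),\qquad H(0)=0.$$
The pieces agree at their endpoints and $H(2^{-v})\le2^{-v}a_*$, so $H$ is continuous and strictly increasing on $[0,1]$. Set
$$\tilde F(x)=H(\min(x,1))/a_*,\qquad\tilde w=(1,\tfrac12),\qquad\tilde h=(a_*,a_*/\lambda),\qquad\sigma=H^{-1}\circ A_1.$$
Then $B_1=A_1$ and $B_2=H(\sigma/2)/\lambda=A_2$ on $[0,u]$. The share of $G$ is $\lambda/(1+\lambda)\le\beta\mu_1^0$.

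(b) Here $r_j/A_j(s)=1/s+w_j$ exactly. The rival from Theorem 5.1(a), with $f_0=1$, has $r_j/B_j(s)=1/s+a_0+b_0\ell_j=1/s+w_j$ exactly as well. It is an instance for a sufficiently small fixed $u$. ∎

## B Further practical considerations

**False reports.** Suppose harmed individuals become potential reporters with probability $\gamma_1$, and unharmed individuals with probability $\gamma_0<\gamma_1$. These probabilities may be unknown but are shared across cells. Potential reporters then behave as in Section 2, so our theorems apply with membership in this pool in place of $Y$. The relative risk of pool membership is
$$\frac{\gamma_0+(\gamma_1-\gamma_0)\Pr[Y=1\mid X\in G]}{\gamma_0+(\gamma_1-\gamma_0)\Pr[Y=1]},$$
a convex combination of $1$ and $\mathrm{RR}_G$. It can exceed $\beta\ge1$ only if $\mathrm{RR}_G>\beta$. Algorithm 1 therefore remains valid for true harm.

**Checking the model.** By Theorem 4.1, an empty $\mathcal C_t$ rejects the model at level $\alpha$. In that event an auditor should report the misfit instead of flagging groups.

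**Computation.** The envelopes are step functions, so (2) is a finite check for each candidate. The search is over $K$ numbers and never involves fitting $F$ or the clock. We do not claim that it is efficient for large $K$.
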